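\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\QED}{\par\vspace{0.1cm}\noindent{\bf Q.E.D.}\par\vspace{0.2cm}}

\title{Almost global stabilization of nonlinear systems with semi-quadratic cost by means of one linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We consider a smooth control-affine system with a semi-quadratic cost, under three assumptions: a smooth local stabilizer is known, the Lie algebra rank condition holds, and the state cost dominates the dynamics at infinity. Quantization of the Hamiltonian gives one linear partial differential equation with a parameter $k$. For every $k>0$ the logarithmic gradient of its solution, joined to the local stabilizer, gives a smooth feedback that brings to the origin almost every state that can be steered there at all. For large $k$, the states of a compact set whose cost of reaching the local region exceeds the optimum by more than $s$ have measure at most $Ce^{-2ks}$, and the exponent is sharp. Caustics and multiple optimal trajectories are allowed. For a degenerate control weight, a regularized version of the feedback attains the optimal cost in the limit, almost everywhere.
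\end{abstract}

\section{Introduction}

A linear system with a quadratic cost is stabilized by solving one Riccati equation. The resulting feedback is smooth and optimal, and it remains stabilizing when multiplied by any number greater than $1/2$ \cite{Kalman}. For a nonlinear system $\dot x=f(x)+g(x)u$ with the semi-quadratic cost
\begin{equation}
\label{functional}
\int_0^\infty \big(\varepsilon(x)+\langle u,Q(x)u\rangle\big)\,dt
\end{equation}
the Riccati equation is replaced by Bellman's equation. This partial differential equation is nonlinear, its solution is in general not differentiable, and the optimal feedback is in general discontinuous.

Nikitin \cite{Nikitin} suggested an optical treatment of the problem. One starts with a local stabilizer and sends rays, backward in time, from a level set of its Lyapunov function. Near the caustics one replaces the Bellman function by the logarithm of a wave built with Maslov's canonical operator \cite{MF}. The rays and the Bellman function have to be computed first. The procedure is developed in \cite{Nikitin} for problems with a single optimal ray through each point, and the singular problems, in which $Q$ degenerates, are left open there.

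We show that the wave can replace the rays altogether, provided that it is an exact solution and has a real exponent in place of the oscillating one. Let $D$ be a sublevel set of the local Lyapunov function, let $G=gQ^{-1}g^T$ and $k>0$. We solve a linear equation that has a source in $D$ and outside $D$ reads
\begin{equation}
\label{introeq}
\frac1{4k^2}\dv(G\nabla\psi)+\frac1k\langle f,\nabla\psi\rangle+\frac{\dv f}{2k}\,\psi=\varepsilon\psi .
\end{equation}
Then we apply to the deterministic system the feedback
\begin{equation}
\label{introfb}
u=\frac1{2k}\,Q^{-1}g^T\,\nabla\ln\psi ,
\end{equation}
joined smoothly to the local stabilizer in a thin shell around $D$. We assume the Lie algebra rank condition and a growth condition, which can always be met by increasing $\varepsilon$ far from the origin. The results are as follows.

\begin{itemize}
\item[i.] For \emph{every} $k>0$ the function $\psi$ is positive exactly on the set $\cR$ of states that can be steered to the origin, and the feedback brings almost every state of $\cR$ to the origin (Theorem \ref{main}).
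\item[ii.] If $\cR$ is the whole state space and $|\dv f|\le k\varepsilon$ outside $D$, then almost every trajectory still reaches $\bar D$ when (\ref{introfb}) is multiplied by any constant greater than $1/2$ (Theorem \ref{margin}).
\item[iii.] For large $k$, on a compact subset of $\cR$, the cost of reaching $\bar D$ is within $s$ of the optimum outside a set of measure $Ce^{-2ks}$ (Theorem \ref{asymp}). The exponent cannot be improved. If the local Lyapunov function is the local Bellman function and the local stabilizer is optimal, the same holds for the full cost (\ref{functional}).
\item[iv.] If $Q$ is only nonnegative, the costs of reaching $\bar D$ with the feedbacks built from $Q+k^{-1/3}I$ converge to the infimum almost everywhere in $\cR$ (Theorem \ref{singular}).
\end{itemize}
The reason is an identity. Outside $D$, equations (\ref{introeq}) and (\ref{introfb}) imply
$$
\dv\big(\psi^2(f+gu)\big)=2k\,\big(\varepsilon+\langle u,Qu\rangle\big)\,\psi^2 .
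$$
Thus the closed loop expands the measure $\psi^2dx$ at a rate proportional to the running cost. Since the wave has finite energy, few trajectories can be expensive.

The logarithmic substitution is classical in stochastic control \cite{Fleming}, \cite{Kappen}, and a quantum-mechanical version appears in \cite{Itami}. It yields the optimal feedback for a system driven by noise of a matching intensity, and it is used in \cite{LHB} to stabilize such noisy systems. The recent stability theorem \cite{YK} for sampled path integral control starts from a stabilizing policy that is assumed to exist. Deterministic feedbacks have been obtained from linear equations for $\dot x=u$ \cite{CBW} and, in time-dependent form and without optimality estimates, for driftless and for linear systems \cite{EGP}. Smooth almost global stabilizers for driftless systems are constructed in \cite{Rifford}. The nearly optimal stabilizers of \cite{AB} are discontinuous. The smooth feedbacks of \cite{KV} are computed from the Bellman function and, under a Lyapunov-type hypothesis, are nearly optimal in $L^p$ on growing finite horizons.

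The use of a density with positive divergence to prove almost global stability is due to Rantzer \cite{Rantzer}. The search for a density together with a feedback is a convex problem \cite{PPR}, and our way of joining two feedbacks is taken from \cite{RC}. What is new here, to our knowledge, is that the square of the solution of (\ref{introeq}) is such a density for its own feedback, in the presence of drift, and that it controls the cost with an exponential tail.

\section{Preliminaries}

The state space is an open set $\Omega\subset\R^n$ containing the origin, so state constraints are allowed. The system is
\begin{equation}
\label{system}
\dot x=f(x)+g(x)u,\qquad x\in\Omega,\quad u\in\R^m,
\end{equation}
with $f(0)=0$. Controls are locally square integrable, and trajectories must stay in $\Omega$. The data $f,g,\varepsilon,Q$ are of class $C^\infty$, $\varepsilon(0)=0$, and $\varepsilon>0$ elsewhere. The matrix $Q$ is symmetric and, until Section \ref{sec:singular}, positive definite. We write
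$$
G=gQ^{-1}g^T,\qquad |u|_Q^2=\langle u,Qu\rangle,\qquad |p|_G^2=\langle p,Gp\rangle,\qquad \ell(x,u)=\varepsilon(x)+|u|_Q^2 .
$$
Lebesgue measure is denoted by $\mes$. We make three assumptions.

\begin{itemize}
\item[(A1)] There are a smooth feedback $w$ with $w(0)=0$, a smooth function $V\ge0$ on $\Omega$ vanishing only at the origin, and $\delta>0$, such that $\{V\le2\delta\}$ is compact and
$$
\langle\nabla V,f+gw\rangle<0\quad\mbox{on }\{0<V\le2\delta\}.
$$
We put $D=\{V<\delta\}$. Then $\bar D=\{V\le\delta\}$.
\item[(A2)] The Lie algebra generated by $f$ and the columns of $g$ has rank $n$ at every point of $\Omega$.
\item[(A3)] There is a smooth function $U\ge0$ on $\Omega$ with compact sublevel sets such that, outside $D$,
$$
|\langle\nabla U,f\rangle|+|\nabla U|_G^2\le C\varepsilon .
$$
\end{itemize}

Assumption (A1) is local, since $V$ and $w$ can be extended from a neighborhood of the origin. Assumption (A2) holds for every analytic controllable system \cite{SJ}. Assumption (A3) holds on $\R^n$, with $U=\ln(1+|x|^2)$, if $f$ and $g$ grow at most linearly and $\varepsilon$ and $Q$ have positive lower bounds at infinity. For arbitrary $f,g,Q,\Omega$ it can be arranged by increasing $\varepsilon$ outside any given compact set. It implies that along every trajectory
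\begin{equation}
\label{Udot}
\Big|\frac{d}{dt}U(x)\Big|\le C\,\ell(x,u)\qquad\mbox{outside }D .
\end{equation}

Let $\cR$ be the set of states from which some trajectory reaches $\bar D$. By (A1), these are exactly the states that can be steered asymptotically to the origin. We do not assume that $\cR=\Omega$.

\begin{definition}
A smooth feedback $v$ on $\cR$ stabilizes (\ref{system}) almost globally on $\cR$ if the origin is an asymptotically stable equilibrium of $\dot x=f+gv$ and, for almost every initial state in $\cR$, the solution exists in $\cR$ for all $t\ge0$ and tends to the origin.
\end{definition}

The word ``almost'' cannot be dropped in general. The domain of attraction of a smooth closed loop is contractible, while $\cR$ need not be, as the system $\dot x=u$ in a plane with a hole shows.

\section{The Lagrange--Pontryagin manifold}

The rays play no part in the construction of our feedback, but we need them to estimate its cost. As in \cite{Nikitin}, the Bellman function is the least cost of reaching the local region,
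$$
B(x_0)=\inf\Big\{\int_0^T\ell(x,u)\,dt\;:\;T\ge0,\ x(0)=x_0,\ x(T)\in\bar D\Big\}.
$$
It vanishes on $\bar D$ and equals $+\infty$ outside $\cR$. The Hamiltonian is
$$
H(x,p)=\varepsilon(x)+\langle p,f(x)\rangle-\tfrac14|p|_G^2 ,
$$
and completing the square gives
\begin{equation}
\label{square}
\ell(x,u)+\langle p,f+gu\rangle=H(x,p)+\big|u+\tfrac12Q^{-1}g^Tp\big|_Q^2 .
\end{equation}
By (A1) we can fix $L>0$ such that
\begin{equation}
\label{L}
\ell(x,w)+L\langle\nabla V,f+gw\rangle\le0\quad\mbox{on }\{\delta/2\le V\le2\delta\}.
\end{equation}
Hence $H(x,L\nabla V)\le0$ on this set, and
\begin{equation}
\label{BL}
B\le L\,(V-\delta)_+\quad\mbox{on }\{V\le2\delta\}.
\end{equation}
The Lagrange--Pontryagin manifold is swept out by the solutions of $\dot x=H_p$, $\dot p=-H_x$ that lie in $\{H=0\}$ and end at points $(\xi,\lambda\nabla V(\xi))$ with $V(\xi)=\delta$ and $\lambda>0$. However this manifold is folded, each optimal ray provides a smooth function touching $B$ from above. The argument is a standard one in the theory of semiconcave functions \cite{CS}.

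\begin{theorem}
\label{Bellman}
For every $b>0$ the set $\{B\le b\}$ is compact, and there is a number $M$ with the following property. If $x_0\notin\bar D$ and $B(x_0)\le b$, then near $x_0$ there is a smooth function $S\ge B$ such that
$$
S(x_0)=B(x_0),\qquad H(x_0,\nabla S(x_0))=0,\qquad |\nabla S(x_0)|+|\nabla^2S(x_0)|\le M .
$$
The set $\cR$ is open, $B$ is locally Lipschitz on $\cR$, and $H(x,\nabla B)=0$ almost everywhere in $\cR\setminus\bar D$.
\end{theorem}

\Proof Stop every trajectory at its first visit to $\bar D$. By (\ref{Udot}), the trajectories that reach $\bar D$ with cost at most $b+1$ lie in a fixed compact subset of $\Omega$. Hence their durations and the $L^2$ norms of their controls are bounded. In terms of the control $a=Q^{1/2}(x)u$ we have
$$
\dot x=f+\tilde ga,\qquad \tilde g=gQ^{-1/2},\qquad \ell=\varepsilon+|a|^2 .
$$
Convergence of the initial states and weak convergence of the controls imply uniform convergence of the trajectories, and the cost is lower semicontinuous. So the infimum is attained and $\{B\le b\}$ is compact.

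Let $(T,a)$ be optimal for $x_0$. After rescaling time to $[0,1]$, the cost $\mathcal C$ and the end point $x(T)$ are $C^1$ functions of $(T,a)\in\R\times L^2$. By (\ref{BL}), the optimal pair is an unconstrained local minimizer of
$$
\max\{\mathcal C,\ \mathcal C+L(V(x(T))-\delta)\}.
$$
Therefore it is a critical point of $\mathcal C+\lambda V(x(T))$ for some $\lambda\in[0,L]$. Let $p$ solve the adjoint equation with $p(T)=\lambda\nabla V(x(T))$. Stationarity in $a$ gives $a=-\frac12\tilde g^Tp$, so $(x,p)$ solves Hamilton's equations. Stationarity in $T$ gives $H(x,p)=0$.

The adjoint equation is linear in $p$, with coefficients bounded in $L^1$. Thus $p$, and then $a$ and $\dot a$, are bounded in terms of $b$. At the end point $H=0$ means $\lambda\frac{d}{dt}V=-\ell$. So the ray crosses $\{V=\delta\}$ with
$$
\frac d{dt}V\le-\frac1L\min_{\{V=\delta\}}\varepsilon<0 .
$$

Continue $(x,p)$ slightly beyond $T$, and apply the same control $a(t)$ from a point $y$ near $x_0$. By the implicit function theorem the new trajectory meets $\{V=\delta\}$ at a time $T(y)>0$ that is smooth in $y$, with $T(x_0)=T$. Let $S(y)$ be its cost up to that time. Then $S\ge B$ and $S(x_0)=B(x_0)$, and the bounds above give the bound $M$. We may write $S(y)=\Phi(T(y),y)$, where $\Phi(t,y)$ is the cost up to time $t$ plus $\lambda(V-\delta)$ evaluated at time $t$. At $(T,x_0)$ we have $\Phi_t=H=0$ and $\Phi_y=p(0)$. Hence $\nabla S(x_0)=p(0)$.

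The functions $S$, and the function $L(V-\delta)_+$ at points of $\bar D$, touch $B$ from above with locally bounded slopes. Thus $\cR$ is open, $B$ is continuous on it, and the upper Dini derivatives of $B$ are locally bounded above. So $B$ is locally Lipschitz. Where $B$ is differentiable, $\nabla B=\nabla S$.
\QED

The optimal feedback $u^*=-\frac12Q^{-1}g^T\nabla B$ is therefore defined almost everywhere in $\cR\setminus\bar D$.

\section{Quantization of the Hamiltonian}

Fix a smooth function $\bar\varepsilon>0$ on $\Omega$ that equals $\varepsilon$ on $\{V\ge\delta/2\}$. We replace $p$ in $H$ by $-\frac1k\nabla$ and order the factors symmetrically. This gives the operator
$$
\widehat H_k\psi=\bar\varepsilon\psi-\frac1k\Big(\langle f,\nabla\psi\rangle+\frac12\psi\dv f\Big)-\frac1{4k^2}\dv(G\nabla\psi).
$$
The light is emitted from the inner side of the level set $\{V=\delta\}$. Put $\tau=k(\delta-V)$ and
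$$
\chi_k=e^{-\tau-1/\tau}\ \mbox{ in }D,\qquad \chi_k=0\ \mbox{ outside }D .
$$
The function $\chi_k$ is smooth. Our linear equation is
\begin{equation}
\label{wave}
\widehat H_k\psi=\chi_k\quad\mbox{in }\Omega .
\end{equation}
The energy density of a function $z$ is
$$
\sigma[z]=\bar\varepsilon z^2+\frac1{4k^2}|\nabla z|_G^2 .
$$
We shall use the cut-off functions $\eta_j=\eta(U/j)$, where $\eta$ is smooth and nonincreasing, $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. By (A3),
\begin{equation}
\label{cutoff}
|\langle f,\nabla\eta_j\rangle|\le C\bar\varepsilon/j,\qquad |\nabla\eta_j|_G^2\le C\bar\varepsilon/j^2 .
\end{equation}

We also need two classical facts about an operator $\mathcal P=\sum_{i=1}^mX_i^2+X_0+c$ with smooth real coefficients. First, if the Lie algebra generated by the vector fields $X_0,\dots,X_m$ has full rank everywhere, then every distribution $\psi$ with $\mathcal P\psi\in C^\infty$ is smooth \cite{Hormander}. Second, if $\psi\ge0$ is smooth and $\mathcal P\psi\le0$, then the zero set of $\psi$ is forward invariant for the control system $\dot x=X_0+\sum a_iX_i$. This is the strong maximum principle \cite{Bony}, \cite{SV}, \cite{Amano}.

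\begin{theorem}
\label{existence}
For every $k>0$ equation (\ref{wave}) has exactly one solution $\psi_k$ with $\int\bar\varepsilon\psi_k^2\,dx<\infty$. It is smooth, nonnegative, and positive on $\cR$. Its energy satisfies
\begin{equation}
\label{energy}
E_k=\int_\Omega\sigma[\psi_k]\,dx\le\frac{C_0}k ,
\end{equation}
where $C_0$ depends only on $V$, $\delta$ and $\bar\varepsilon$.
\end{theorem}

\Proof The middle term of $\widehat H_k$ is antisymmetric. Hence the formal adjoint satisfies $\int\varphi\,\widehat H_k^*\varphi\ge\int\bar\varepsilon\varphi^2$ for $\varphi\in C_c^\infty(\Omega)$, and so
$$
\|\bar\varepsilon^{1/2}\varphi\|_{L^2}\le\|\bar\varepsilon^{-1/2}\widehat H_k^*\varphi\|_{L^2}.
$$
The functional $\bar\varepsilon^{-1/2}\widehat H_k^*\varphi\mapsto\int\chi_k\varphi$ is therefore well defined and bounded on a subspace of $L^2$. The Riesz theorem gives a distributional solution $\psi$ with $\bar\varepsilon^{1/2}\psi\in L^2$.

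The operator $-4k^2\widehat H_k$ has the form $\mathcal P$, where $X_1,\dots,X_m$ are the columns of $gQ^{-1/2}$ and $X_0=4kf+\sum(\dv X_i)X_i$. These fields generate the same $C^\infty$-module as $f$ and the columns of $g$. By (A2), every solution is smooth.

Let $z$ be either $\psi$ or $\min(\psi,0)$. Multiplying (\ref{wave}) by $\eta_j^2z$ and integrating by parts, we get
$$
\int\sigma[\eta_jz]=\int\eta_j^2z\chi_k+\frac1{4k^2}\int z^2|\nabla\eta_j|_G^2-\frac1{k}\int z^2\eta_j\langle f,\nabla\eta_j\rangle .
$$
By (\ref{cutoff}) the last two terms tend to zero, so $\int\sigma[z]\le\int z\chi_k$. For $z=\min(\psi,0)$ this shows that $\psi\ge0$. For $z=\psi$, together with the Cauchy inequality, it gives $E_k\le\int\chi_k^2/\bar\varepsilon$. This is at most $C_0/k$, because $\chi_k\le e^{-k(\delta-V)}$ in $D$ and $\delta$ is a regular value of $V$. The same computation for the difference of two solutions proves uniqueness.

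At a zero of $\psi$, which is a minimum, we have $\widehat H_k\psi\le0$. So $\psi$ has no zeros in $D$. Up to a change of the time scale, the trajectories of $\dot x=X_0+\sum a_iX_i$ are those of (\ref{system}), and every point of $\cR$ can be steered into $D$. By the strong maximum principle, $\psi$ has no zeros in $\cR$.
\QED

On the set $\{\psi_k>0\}$ we define the semi-classical Bellman function and the semi-classical feedback by
$$
B_k=-\frac1k\ln\psi_k,\qquad u_k=-\frac12Q^{-1}g^T\nabla B_k .
$$
The current
$$
Y=\psi_k^2f+\frac1{2k}\psi_kG\nabla\psi_k
$$
is a smooth vector field on all of $\Omega$. It equals $\psi_k^2(f+gu_k)$ where $\psi_k>0$, and it vanishes where $\psi_k=0$.

\begin{theorem}
\label{identity}
Outside $D$ we have $\dv Y=2k\,\sigma[\psi_k]$. In particular, on $\{\psi_k>0\}\setminus D$,
\begin{equation}
\label{balance}
\dv\big(\psi_k^2(f+gu_k)\big)=2k\,\ell(x,u_k)\,\psi_k^2 .
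\end{equation}
\end{theorem}

\Proof Writing $\psi=\psi_k$, we compute
$$
\dv Y=2\psi\Big(\langle f,\nabla\psi\rangle+\frac12\psi\dv f+\frac1{4k}\dv(G\nabla\psi)\Big)+\frac1{2k}|\nabla\psi|_G^2
=2k\big(\sigma[\psi]-\psi\widehat H_k\psi\big).
$$
Outside $D$ we have $\widehat H_k\psi=0$ and $\bar\varepsilon=\varepsilon$. It remains to note that $|\nabla\psi|_G^2=4k^2\psi^2|u_k|_Q^2$.
\QED

By Liouville's formula, (\ref{balance}) says that along a trajectory of $\dot x=f+gu_k$ outside $D$
$$
\psi_k(x(0))=\mathcal J^{-1/2}\,\exp\Big(-k\int_0^t\ell\,dt'\Big)\,\psi_k(x(t)),\qquad \mathcal J=\det\frac{\partial x(0)}{\partial x(t)} .
$$
This is the expression of Maslov's canonical operator in a nonsingular chart, with a real exponent. Along the classical rays that expression is only asymptotic, and it breaks down at caustics. Along the closed-loop trajectories it is exact, and $\mathcal J$ never vanishes.

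The real exponent matters. For complex $k$, with $|\psi|^2$ as the density and the real part of (\ref{introfb}) as the feedback, the same computation produces the factor $2\operatorname{Re}k$ on the right of (\ref{balance}). For a purely oscillating wave the current is merely conserved, and the cost drops out of the identity.

\section{Stabilization by the semi-classical feedback}

The following lemma is a quantitative form of Rantzer's argument \cite{Rantzer}, in which the cost serves as the clock.

\begin{lemma}
\label{clock}
Let $O\subset\{V>\delta\}$ be open, let $v$ be a smooth feedback on $O$, and let $\rho>0$ be a smooth function on $O$. Suppose that for some $\alpha>0$
$$
\dv\big(\rho(f+gv)\big)\ge\alpha\,\ell(x,v)\,\rho ,
$$
and that the measure $d\mu=\ell(x,v)\rho\,dx$ is finite. Let $J^O(x)$ be the cost of the maximal forward solution of $\dot x=f+gv$ in $O$ starting at $x$. Then
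$$
\mu\{J^O>s\}\le e^{-\alpha s}\mu(O)\qquad(s\ge0),
$$
and almost every solution reaches a point of $\Omega\cap\partial O$ in finite time.
\end{lemma}

\Proof The vector field $(f+gv)/\ell$ has the same orbits as the closed loop, parametrized by the cost. Its flow at time $s$ is defined exactly on $\{J^O>s\}$ and maps this set injectively into $O$. Its divergence with respect to $\mu$ is at least $\alpha$. Hence $e^{\alpha s}\mu\{J^O>s\}\le\mu(O)$, and $J^O<\infty$ almost everywhere.

By (\ref{Udot}), a solution of finite cost stays in a compact subset of $\Omega\setminus D$. On this set $\ell$ is bounded below by a positive constant and $|\dot x|\le C\ell$. So the solution has a finite lifetime and a limit point, which by maximality is not in $O$.
\QED

We now join $u_k$ to $w$ by adding densities, as in \cite{RC}. For $0<r<\delta$ put
$$
\theta(s)=\exp\Big(\frac1{s-\delta}-\frac1{\delta+r-s}\Big)\quad(\delta<s<\delta+r),\qquad\theta(s)=0\quad(s\ge\delta+r).
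$$
On $\{\psi_k>0\}$ define
\begin{equation}
\label{feedback}
v_k=\begin{cases}
w&\mbox{on }\{V\le\delta\},\\[2mm]
\dfrac{\psi_k^2\,u_k+\theta(V)\,w}{\psi_k^2+\theta(V)}&\mbox{on }\{V>\delta\}.
\end{cases}
\end{equation}
This feedback is smooth, because $1/\theta$ extends smoothly by zero to $s\le\delta$. It coincides with $u_k$ on $\{V\ge\delta+r\}$. Let $J_k(x)$ be the cost that the closed loop $\dot x=f+gv_k$ accumulates from $x$ until it reaches $\bar D$. We set $J_k(x)=+\infty$ if it never does.

\begin{theorem}
\label{main}
Assume (A1)--(A3), and let $k>0$ be arbitrary. Then $\{\psi_k>0\}=\cR$. There is $r_k>0$ such that for $0<r\le r_k$ the feedback (\ref{feedback}) stabilizes the system almost globally on $\cR$, and
\begin{equation}
\label{tail}
\int_{\{J_k>s\}}\varepsilon\,\psi_k^2\,dx\le4E_k\,e^{-2ks}\qquad\mbox{for all }s\ge0 .
\end{equation}
\end{theorem}

\Proof We have $\theta'\le-r^{-2}\theta$. By (A1), for small $r$ this gives
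$$
\dv\big(\theta(V)(f+gw)\big)\ge2k\,\ell(x,w)\,\theta(V)\quad\mbox{on }\{V>\delta\}.
$$
Put $\rho=\psi_k^2+\theta(V)$. We add (\ref{balance}) to the last inequality and use the convexity of $\ell$ in $u$. On $\{\psi_k>0,\ V>\delta\}$ we obtain
\begin{equation}
\label{sum}
\dv\big(\rho(f+gv_k)\big)\ge2k\big(\ell(x,u_k)\psi_k^2+\ell(x,w)\theta(V)\big)\ge2k\,\ell(x,v_k)\,\rho .
\end{equation}

The shell $\{\delta\le V\le2\delta\}$ is a compact subset of $\cR$, so $\psi_k$ and $u_k$ are bounded on it. Thus $v_k$ is uniformly close to $w$ where $\theta(V)$ is large. By (\ref{L}) there is a number $A>0$, depending on $k$ but not on $r$, such that
$$
\ell(x,v_k)+2L\langle\nabla V,f+gv_k\rangle\le0\quad\mbox{wherever }\theta(V)\ge A .
$$
Define $\delta'\in(\delta,\delta+r)$ by $\theta(\delta')=A$. Every solution that starts in $\{V\le\delta'\}$ reaches $\bar D$ in finite time with cost at most $2Lr$. After that it tends to the origin, which is asymptotically stable by (A1).

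We apply Lemma \ref{clock} on $O=\{\psi_k>0,\ V>\delta'\}$ with $\alpha=2k$. On $O$ the function $\theta(V)$ is at most $A$ and vanishes outside a set of measure $Cr$. By the second inequality in (\ref{sum}), $\mu(O)\le E_k+CAr$. We take $r_k$ so small that
$$
\mu(O)\le2E_k,\qquad 2Lr\le\frac1{4k}.
$$
By the lemma, almost every solution in $O$ reaches either $\{V=\delta'\}$ or a zero of $\psi_k$.

We claim that the second alternative occurs only on a null set. The zeros of $\psi_k$ lie in $\{V>2\delta\}$. For a closed ball $\Delta\subset\{V>2\delta\}$, let $N_\Delta$ be the set of points whose whole forward orbit under the current $Y$ stays in $\Delta$. This set is compact and forward invariant, so $\int_{N_\Delta}\dv Y\le0$. By Theorem \ref{identity}, $\dv Y\ge2k\varepsilon\psi_k^2$. Hence $N_\Delta\cap\{\psi_k>0\}$ is a null set. Now suppose that a closed-loop solution tends to a zero of $\psi_k$. Since $Y$ vanishes at that point, the tail of the solution is a reparametrized complete forward orbit of $Y$. So at some rational time the solution lies in $N_\Delta\cap\{\psi_k>0\}$ for a ball with rational center and radius. The closed-loop flow consists of local diffeomorphisms, and the claim follows.

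Thus almost every point of $\{\psi_k>0\}$ is brought to the origin, and $J_k\le J^O+\frac1{4k}$ almost everywhere in $O$. For $s>\frac1{4k}$ the left side of (\ref{tail}) is therefore at most
$$
\mu\Big\{J^O>s-\frac1{4k}\Big\}\le2e^{1/2}E_k\,e^{-2ks}.
$$
For $s\le\frac1{4k}$ it is at most $E_k\le e^{1/2}E_ke^{-2ks}$. This proves (\ref{tail}).

Finally, let $\psi_k(x)>0$. Under (A2), the set of points reachable from $x$ within any given neighborhood has interior points \cite{Krener}. So from $x$ one can reach a point that our feedback brings to the origin. Hence $x\in\cR$. The reverse inclusion is part of Theorem \ref{existence}.
\QED

From now on $r\le r_k$. The semi-classical feedback also has the gain margin of the linear-quadratic regulator. The density that proves this is another power of the same wave.

\begin{theorem}
\label{margin}
Assume (A1)--(A3), $\cR=\Omega$, and $|\dv f|\le k\varepsilon$ outside $D$. Then for every constant $\gamma>1/2$, almost every solution of $\dot x=f+\gamma gu_k$ reaches $\bar D$ in finite time.
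\end{theorem}

\Proof Write $\psi=\psi_k$. Let $\Phi$ be a convex increasing function on $[0,\infty)$, of class $C^2$ on $(0,\infty)$, with $\Phi(0)=0$. Put
$$
Y_\Phi=\Phi(\psi)f+\frac1{4k}\Phi'(\psi)G\nabla\psi .
$$
Outside $D$, equation (\ref{wave}) and the inequality $0\le\Phi(\psi)\le\psi\Phi'(\psi)$ give
\begin{align}
\dv Y_\Phi&=k\varepsilon\psi\Phi'+\big(\Phi-\tfrac12\psi\Phi'\big)\dv f+k\psi^2\Phi''|u_k|_Q^2\nonumber\\
&\ge\tfrac k2\varepsilon\psi\Phi'+k\psi^2\Phi''|u_k|_Q^2 .\label{Phi}
\end{align}
For $\Phi(s)=s^q$ with $q=2\gamma>1$ we have $Y_\Phi=\psi^q(f+\gamma gu_k)$. The right side of (\ref{Phi}) is then at least $\alpha\,\ell(x,\gamma u_k)\psi^q$ for some $\alpha>0$. The theorem follows from Lemma \ref{clock} on $O=\{V>\delta\}$, once this right side is known to be integrable.

To see this, define $\Phi_i$ by $\Phi_i(0)=\Phi_i'(0)=0$ and $\Phi_i''(s)=\min\{q(q-1)s^{q-2},i\}$. Then $\Phi_i\le is^2$ and $\Phi_i'\le is$. By (\ref{cutoff}) and (\ref{energy}), $\int|\langle Y_{\Phi_i},\nabla\eta_j\rangle|\to0$ as $j\to\infty$. The divergence theorem now bounds $\int_O\dv Y_{\Phi_i}$ by the integral of $|Y_{\Phi_i}|$ over $\{V=\delta\}$, which is bounded uniformly in $i$. We let $i\to\infty$ in the right side of (\ref{Phi}) and use monotone convergence.
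\QED

\section{Asymptotics of the cost and of the feedback}

Inequality (\ref{tail}) is weighted by $\psi_k^2$. To pass to Lebesgue measure we need a lower bound for the wave. With a view to the next section, we allow the wave to be computed with a smaller control weight than the Bellman function.

\begin{lemma}
\label{lower}
For every $b>1$ there is a constant $C$ with the following property. Let $Q'$ be a smooth weight with $0<Q'\le Q$ for which (A3) also holds. Suppose that $G'=g(Q')^{-1}g^T$ and its first derivatives are bounded by $\Gamma\ge1$ on $\{B\le b\}$. Then for $k\ge C\Gamma$ the solution $\psi_k'$ of (\ref{wave}) corresponding to $Q'$ satisfies
$$
\psi_k'\ge e^{-kB-C\Gamma}\quad\mbox{on }\{B\le b-1\}\setminus D .
$$
\end{lemma}

\Proof Let $\widehat H_k'$ be the operator corresponding to $Q'$. The constants below do not depend on $k$ or $Q'$. Put $W=B$ outside $D$ and $W=L(V-\delta)$ in $D$. Consider the compact set
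$$
K=\{B\le b\}\cap\{V\ge\delta/2\}\subset\cR .
$$
At each $x_0\in K$ the function $W$ is touched from above by a smooth function $S$ that satisfies $H(x_0,\nabla S(x_0))\le0$ and has uniformly bounded first and second derivatives at $x_0$. Outside $\bar D$ this is Theorem \ref{Bellman}. In $\bar D$ we take $S=L(V-\delta)$ and use (\ref{L}) and (\ref{BL}).

Let $k\le\kappa\le2k$. Since $G'\ge G$, at the point $x_0$ we have
\begin{align*}
e^{\kappa S}\widehat H_k'e^{-\kappa S}
&=\varepsilon+\frac\kappa k\langle f,\nabla S\rangle-\frac{\kappa^2}{4k^2}|\nabla S|_{G'}^2-\frac{\dv f}{2k}+\frac\kappa{4k^2}\dv(G'\nabla S)\\
&\le\frac{-(\kappa-k)\varepsilon+C_1\Gamma}{k}.
\end{align*}
Choose $\kappa=k+C_2\Gamma$ with $C_2\min_K\varepsilon>C_1$. For $k\ge C\Gamma$ with $C$ large, we have $\kappa\le2k$, $k\ge4/\delta$, and $\widehat H_k'1\ge0$ on $K$. Consequently
\begin{equation}
\label{strict}
\widehat H_k'\big(e^{-\kappa S}-e^{-\kappa b}\big)(x_0)<0 .
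\end{equation}

Recall that $\tau=k(\delta-V)$. Let $\zeta\ge0$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function
$$
\varphi=\zeta(\tau)\big(e^{-\kappa W}-e^{-\kappa b}\big)_+
$$
is continuous and vanishes outside $K$, and $\psi_k'>0$ on $K$. Let $\Theta>0$ be the maximum of $\varphi/\psi_k'$ on $K$, and let $x_0$ be a point where it is attained. Put $\tilde\varphi=\zeta(\tau)(e^{-\kappa S}-e^{-\kappa b})$. The smooth function $\Theta\psi_k'-\tilde\varphi$ is nonnegative near $x_0$ and vanishes at $x_0$. Therefore
$$
\Theta\chi_k(x_0)\le\widehat H_k'\tilde\varphi(x_0).
$$
By (\ref{strict}) this is impossible if $\tau(x_0)<1$. So $1\le\tau(x_0)\le2$. In this layer $\chi_k\ge e^{-3}$, and $\tilde\varphi$ is a function of $\tau$ with bounded $C^2$ norm, so that $|\widehat H_k'\tilde\varphi|\le C_3\Gamma$. Hence $\Theta\le e^3C_3\Gamma$. On $\{B\le b-1\}\setminus D$ we obtain
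$$
\psi_k'\ge\Theta^{-1}(1-e^{-\kappa})\,e^{-\kappa B}\ge e^{-kB-C\Gamma}.
$$
\QED

\begin{theorem}
\label{asymp}
Assume (A1)--(A3), and let $K\subset\cR\setminus D$ be compact. There are constants $C$ and $k_0$ such that for all $k\ge k_0$ and $s\ge0$
\begin{equation}
\label{conc}
\mes\{x\in K:\ J_k(x)>B(x)+s\}\le Ce^{-2ks},
\end{equation}
and
\begin{equation}
\label{fbconv}
\int_K|u_k-u^*|^2\,dx\le\frac Ck .
\end{equation}
Moreover, $B_k\le B+C/k$ on $K$, and for every $1\le p<\infty$
$$
\|J_k-B\|_{L^p(K)}+\|B_k-B\|_{L^p(K)}=O(1/k).
$$
\end{theorem}

\Proof Choose $b$ with $K\subset\{B\le b-1\}$. Lemma \ref{lower} with $Q'=Q$ gives $\psi_k\ge ce^{-kB}$ on $K$, with $c>0$ independent of $k$. This is the inequality $B_k\le B+C/k$.

Divide $K$ into the layers
$$
K_j=K\cap\{j\le kB<j+1\},\qquad 0\le j\le kb .
$$
On $K_j$ we have $\varepsilon\psi_k^2\ge c'e^{-2j}$. By (\ref{tail}) and (\ref{energy}),
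$$
\mes\big(K_j\cap\{J_k>B+s\}\big)\le\frac{e^{2j}}{c'}\int_{\{J_k>s+j/k\}}\varepsilon\psi_k^2\,dx\le\frac Ck\,e^{-2ks}.
$$
Summation over $j$ proves (\ref{conc}).

Since $J_k\ge B$, the same two inequalities give $\int_{K_j}\psi_k^2\le Ck^{-1}e^{-2j}$. Hence $\int_Ke^{2k(B-B_k)}dx\le C$, and the set of points of $K$ where $B-B_k>s$ has measure at most $Ce^{-2ks}$. Integration of the two tail bounds gives the estimates in $L^p$.

To prove (\ref{fbconv}) we use an exponential weight, in the manner of Agmon \cite{Agmon}. The function $\omega=e^{2k\min(B,b)}-1$ is bounded, nonnegative and locally Lipschitz on $\Omega$, and it vanishes on $\bar D$. By (\ref{cutoff}), $|\langle Y,\nabla\eta_j\rangle|\le C\sigma[\psi_k]/j$. So we may let $j\to\infty$ in $\int\dv(\eta_j\omega Y)=0$. With Theorem \ref{identity} this gives
$$
\int_\Omega\omega\,\sigma[\psi_k]+\int_{\{0<B<b\}}e^{2kB}\psi_k^2\langle\nabla B,f+gu_k\rangle=0 .
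$$
On $\{0<B<b\}$ we have $\sigma[\psi_k]=\ell(x,u_k)\psi_k^2$. Therefore
$$
\int_{\{0<B<b\}}e^{2kB}\psi_k^2\big(\ell(x,u_k)+\langle\nabla B,f+gu_k\rangle\big)\,dx\le E_k .
$$
By (\ref{square}) and Theorem \ref{Bellman}, the expression in parentheses equals $|u_k-u^*|_Q^2$ almost everywhere. It remains to use $e^{kB}\psi_k\ge c$ on $K$ and (\ref{energy}).
\QED

{\bf The infinite horizon.} Suppose that the linearization of (\ref{system}) at the origin is stabilizable and the Hessian of $\varepsilon$ at the origin is positive definite. Then $H(x,\nabla V)=0$ has a smooth positive definite solution near the origin \cite{Lukes}, \cite{vdS}, and (A1) holds for small $\delta$ with this $V$ and $w=-\frac12Q^{-1}g^T\nabla V$. By (\ref{square}), $\ell\ge-\frac d{dt}V$ along every trajectory in $\bar D$, with equality for the feedback $w$. Thus $w$ is optimal in $\bar D$.

A trajectory that goes from $x\notin D$ to the origin costs at least $B(x)$ before its first visit to $\{V=\delta\}$, and at least $\delta$ after its last one. So the least value of (\ref{functional}) over such trajectories is $B(x)+\delta$, while the feedback $v_k$ gives $J_k(x)+\delta$ wherever it converges. With this choice of $V$ and $w$, inequality (\ref{conc}) therefore bounds the loss in the full cost (\ref{functional}).

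\vspace{0.2cm}

{\bf The exponent is sharp.} Consider $\dot x=u$ in $\R^2$ with $Q=I$, $V=|x|^2$, $w=-x$ and $\delta=1$. Let $\Delta$ be a closed disc in $\{V>2\}$. Put $\varepsilon=|x|^2+N\beta$, where $\beta\ge0$ is a nonzero smooth function supported in the interior of $\Delta$. On $\partial\Delta$ the function $B$ is bounded independently of $N$, since a path can go around the disc. Near a point where $\beta>0$ it is at least $c\sqrt N$, since $\ell\ge2\sqrt\varepsilon\,|\dot x|$. Fix $N$ and $h$ so that $B<h-1$ on $\partial\Delta$ and $B>h+1$ on an open subset of $\Delta$.

By Theorem \ref{asymp}, for large $k$ we have $B_k<h$ on $\partial\Delta$, and the open set $\Delta_k=\{x\in\Delta:B_k>h\}$ is nonempty. The closed loop on $\Delta$ is $\dot x=-\frac12\nabla B_k$, so $\Delta_k$ is invariant in backward time. Move $\Delta_k$ backward until the cost $s$ has accumulated. By the equality (\ref{balance}), its measure with respect to $\ell\psi_k^2dx$ is multiplied by exactly $e^{-2ks}$, and $J_k\ge s$ on the image. Since $B$ and $\ell\psi_k^2$ are bounded on $\Delta$, there is $c_k>0$ such that
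$$
\mes\{x\in\Delta:\ J_k>B+s\}\ge c_k\,e^{-2ks}\qquad\mbox{for all }s\ge0 .
$$
So the rate $2k$ in (\ref{conc}) cannot be replaced by any larger number.

\section{Singular optimizers}
\label{sec:singular}

We finally let $Q$ be a smooth symmetric matrix that is only nonnegative. Its rank may vary, and $Q=0$ is allowed. The function $B$ is defined as before, but the infimum need not be attained, and the Hamiltonian $H$ is no longer available. Put
$$
Q_k=Q+k^{-1/3}I .
$$
Let $v_k$ be the feedback (\ref{feedback}) built from the weight $Q_k$. Let $J_k^0$ be its cost of reaching $\bar D$, measured with the original weight $Q$.

\begin{theorem}
\label{singular}
Let $Q\ge0$. Assume (A1), (A2), and (A3) with $gg^T$ in place of $G$. Then every $v_k$ stabilizes the system almost globally on $\cR$. If $K\subset\cR\setminus D$ is compact and $Z$ is a continuous function with $Z>B$ on $K$, then there is $c>0$ such that for all large $k$ and all $s\ge0$
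\begin{equation}
\label{singtail}
\mes\{x\in K:\ J_k^0(x)>Z(x)+s\}\le e^{-ck-2ks}.
\end{equation}
As $k\to\infty$ through the integers, $J_k^0\to B$ almost everywhere in $\cR$, and in $L^p(K)$ for every $1\le p<\infty$.
\end{theorem}

\Proof For $\nu>0$ we have $(Q+\nu I)^{-1}\le\nu^{-1}I$, so (A3) holds for the weight $Q+\nu I$. The first assertion follows from Theorem \ref{main}.

Let $B^\nu$ be the Bellman function for $Q+\nu I$. By Theorem \ref{Bellman} it is continuous on $\cR$. It decreases to $B$ as $\nu\to0$, because every admissible control is square integrable up to the arrival time. By compactness we can fix $\nu>0$ and $c>0$ such that $B^\nu\le Z-c$ on $K$.

For large $k$ we have $Q_k\le Q+\nu I$. On compact sets $Q_k^{-1}$ and its first derivatives are $O(k^{2/3})$. So Lemma \ref{lower} applies to the pair of weights $Q+\nu I$ and $Q'=Q_k$, with $\Gamma=O(k^{2/3})$. It shows that the wave corresponding to $Q_k$ satisfies
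$$
\psi_k\ge\exp\big(-kB^\nu-Ck^{2/3}\big)\quad\mbox{on }K .
$$
The constants in (\ref{energy}) and (\ref{tail}) do not depend on the weight, and $J_k^0$ does not exceed the cost $J_k$ measured with $Q_k$. We divide $K$ into layers by the values of $B^\nu$, as in the proof of (\ref{conc}), and obtain
$$
\mes\{x\in K:\ J_k^0>B^\nu+s\}\le C\exp\big(2Ck^{2/3}-2ks\big).
$$
Replacing $s$ by $s+c$ gives (\ref{singtail}) for large $k$.

Now take $Z_i=B^{1/i}+1/i$. These functions decrease to $B$. For each $i$, inequality (\ref{singtail}) and the Borel--Cantelli lemma give $\limsup_kJ_k^0\le Z_i$ almost everywhere in $K$. Integration in $s$ gives $(J_k^0-Z_i)_+\to0$ in $L^p(K)$. Since $J_k^0\ge B$, both convergence statements follow on $K$ by letting $i\to\infty$. Countably many such $K$ cover $\cR\setminus D$, and $J_k^0=B=0$ in $D$.
\QED

\end{document}
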